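# Coalitional predictive control: a short proof of a corrected stability theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the stability theorem for the coalitional predictive controller of Baldivieso-Monasterios and Trodden. Read literally, that theorem is false, as two small examples show. We prove its asymptotic stability claim, with the stated region of attraction and the stated hypothesis of strongly feasible and eventually constant switching, after two repairs. The invariance-inducing law is taken to be continuous on a compact set, as it is in the original polytopic design. It is also rescaled if the error leaves that set, a case that the original algorithm leaves unspecified. The proof rests on one energy bound and one compactness lemma. It extends to infinitely many switches under a decrease condition. Constraint satisfaction is guaranteed only while no rescaling has occurred.

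## 1. Introduction

Coalitional control allows the controllers of coupled subsystems to merge and separate while a plant is running (Fele et al., 2017). When each coalition uses model predictive control (MPC), the closed loop is a constrained switched system, and its stability does not follow from that of the individual partitions.

Baldivieso-Monasterios and Trodden (2020), cited below as BT, address this problem with the nested controller of Baldivieso Monasterios et al. (2017). Their main result has two parts. Theorem 5.2 asserts local stability when every switch is strongly feasible. Theorem 5.3 asserts asymptotic stability when, in addition, the partition eventually settles and the invariance-inducing laws stabilize the plant. Their argument establishes exponential decay of the nominal value functions, compares these functions across partitions, and invokes a multiple Lyapunov function lemma. We know of no other proof for this switched scheme. The recent guarantees of van Dijk et al. (2026), for example, concern a different controller and give practical stability.

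The result cannot be proved exactly as printed, so we prove a corrected form. The contributions are as follows.

- In Section 3, we show that for a fixed partition the two predictive layers generate a signal whose energy is at most a constant times $|x(0)|^2$. Stability and convergence then follow from the same compactness lemma, provided that the invariance-inducing law is continuous on a compact set and is rescaled when the error leaves that set.
- In Section 4, we obtain the conclusion of BT's Theorem 5.3, under these two repairs, by composing the fixed-partition bound with itself. No value functions are compared, and no result on switched systems is used. A decrease condition at the switching times allows infinitely many switches.
- In Section 5, we show that neither repair can simply be omitted. We also show that BT's Theorem 5.2 fails even for linear stabilizing laws and periodic switching.

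The tools are classical. The shifted-solution argument is standard in MPC (Mayne et al., 2000). Treating the predictive layers as a vanishing input to a stable loop follows Farina and Scattolini (2012) and Riverso et al. (2014); the latter also scale invariant sets. The same idea is sketched for the present controller by Baldivieso Monasterios et al. (2017, Theorem 11), without a proof of the limiting step. Our lemma is a form of the converging-input converging-state principle (Scokaert et al., 1997; Sontag, 2003). The rescaling resembles the "zooming out" of Brockett and Liberzon (2000), and the decrease condition is in the spirit of Branicky (1998).

Section 2 describes the scheme. The Appendix contains the proofs, which invoke none of the results just cited.

*Notation and basic definitions:* $|\cdot|$ is the Euclidean norm and $\oplus$ is the Minkowski sum. A PC-set is a compact convex neighbourhood of the origin. The origin is *locally stable* if $\sup_k|x(k)|\to0$ as the admissible initial state $x(0)$ tends to $0$. It is *asymptotically stable with region of attraction $X$* if also $x(k)\to0$ whenever $x(0)\in X$. The letter $C$ denotes constants that are independent of time and of the initial state, and that may change between occurrences.

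## 2. Problem statement and preliminaries

### 2.1. The system and its partitions

The plant $x^+=Ax+Bu$ consists of finitely many independently actuated subsystems. A partition $\mathcal C$ groups them into coalitions $c$, with dynamics

$$x_c^+=A_{cc}x_c+B_cu_c+\sum_{d\ne c}A_{cd}x_d .$$

Coalition $c$ has constraint sets $\mathbb X_c,\mathbb U_c$ and stage cost $\ell_c(z,v)=z^\top Q_cz+v^\top R_cv$. It also has positive scaling factors $\alpha_c=(\alpha_c^x,\alpha_c^u)$ and $\beta_c=(\beta_c^x,\beta_c^u)$.

**Assumption 1 (Constraints and costs).** The sets $\mathbb X_c,\mathbb U_c$ are PC-sets, and $Q_c,R_c$ are positive definite.

**Assumption 2 (Invariance).** There are $\xi_c^x,\xi_c^u\ge0$ with $\alpha_c^x+\beta_c^x+\xi_c^x\le1$ and $\alpha_c^u+\beta_c^u+\xi_c^u\le1$, a set $\mathcal R_c\subseteq\xi_c^x\mathbb X_c$, and a law $\kappa_c:\mathcal R_c\to\xi_c^u\mathbb U_c$ such that

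$$A_{cc}z+B_c\kappa_c(z)+w\in\mathcal R_c\quad\text{for all } z\in\mathcal R_c,\ \ w\in\hat{\mathbb W}_c:=\bigoplus_{d\ne c}(1-\alpha_d^x)A_{cd}\mathbb X_d .$$

Write $\mathcal R=\prod_c\mathcal R_c$, $\kappa(z)=(\kappa_c(z_c))_c$ and $F(z)=Az+B\kappa(z)$. Since $\xi_d^x\le1-\alpha_d^x$, the map $F$ sends $\mathcal R$ into itself.

**Assumption 3 (Decentralized stabilizability).** The set $\mathcal R$ is a neighbourhood of the origin, and the origin is asymptotically stable for $z^+=F(z)$ with region of attraction $\mathcal R$.

These are BT's Assumptions 2 and 4–7. Their controllability assumptions are not needed for stability. The first repair is the following.

**Assumption 4 (Regularity).** Each $\mathcal R_c$ is compact and each $\kappa_c$ is continuous.

For polytopic constraints, this holds for the design in BT's Appendix A. There $\mathcal R_c$ is a polytope and $\kappa_c$ is the minimal selection of Raković and Mayne (2005). That law is linear in the minimizer of a strictly convex quadratic program whose right-hand side is affine in the state. Such a minimizer is continuous on the set of feasible states (Bemporad et al., 2002).

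### 2.2. The controller for coalition $c$

Fix horizons $H>N\ge1$. A *plan* is a sequence $\mathbf w=(w_0,w_1,\dots)$ with $w_j=0$ for $j\ge N$. Both predictive layers solve a problem of the form

$$\min\sum_{j=0}^{L-1}\ell_c(z_j,v_j)\quad\text{subject to}\quad
\begin{cases}z_0=z,\quad z_L=0,\\ z_{j+1}=A_{cc}z_j+B_cv_j+w_j,\\ z_j\in a^x\mathbb X_c,\quad v_j\in a^u\mathbb U_c\qquad(0\le j<L).\end{cases}\tag{1}$$

The *primary* problem has $L=N$, $a=\alpha_c$ and $\mathbf w=0$, and its value is $\bar V_c(z)$. The *secondary* problem has $L=H$ and $a=\beta_c$, and its value is $\hat V_c(z;\mathbf w)$. Infeasible problems have value $+\infty$. Let

$$\bar{\mathcal X}^N_{\mathcal C}=\{x:\bar V_c(x_c)<\infty\text{ for all }c\in\mathcal C\}.$$

**Algorithm 1.** Initialize $\bar x=x$, $\bar e=0$, stored plans $\mathbf w_c=0$, budgets $b_c=+\infty$ and a common scale $\lambda=1$. At each time, every coalition proceeds as follows.

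1. Solve the primary problem at $\bar x_c$, obtaining the first input $\bar u_c$ and the predicted states $\bar{\mathbf x}_c$, padded with zeros. Form the new plan $\mathbf w_c'=\sum_{d\ne c}A_{cd}\bar{\mathbf x}_d$.
2. If $\hat V_c(\bar e_c;\mathbf w'_c)$ is finite and at most $b_c$, *accept* the new plan: set $\mathbf w_c=\mathbf w_c'$ and $b_c=\hat V_c(\bar e_c;\mathbf w'_c)$. In either case, let $\bar f_c$ be the first optimal input of the secondary problem at $(\bar e_c;\mathbf w_c)$.
3. Put $\hat e=x-\bar x-\bar e$. While $\hat e\notin\lambda\mathcal R$, double $\lambda$. Apply $u_c=\bar u_c+\bar f_c+\lambda\kappa_c(\hat e_c/\lambda)$.
4. Subtract $\ell_c(\bar e_c,\bar f_c)$ from $b_c$. Set $\bar x_c^+=A_{cc}\bar x_c+B_c\bar u_c$ and $\bar e_c^+=A_{cc}\bar e_c+B_c\bar f_c+w_{c,0}$. Delete the first entry of $\mathbf w_c$.

With $\lambda\equiv1$, this is BT's algorithm. The doubling is the second repair, and it terminates because $\mathcal R$ is a neighbourhood of the origin. It first acts when $\hat e$ leaves the set on which $\kappa$ is specified, so it alters no run that stays in that set. In general, a change of $\lambda$ must be broadcast. For globally defined, positively homogeneous laws, such as linear ones, it has no effect on the input.

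## 3. Stability for time-invariant coalitions

Let $s=\bar x+\bar e$ and $v=\bar u+\bar f$ be the state and input supplied by the two predictive layers. Neither depends on any measurement after time $0$.

**Proposition 3.1 (Recursive feasibility and energy bound).** *Suppose that Assumption 1 holds and $x(0)\in\bar{\mathcal X}^N_{\mathcal C}$. Then the problems defining $\bar u_c$ and $\bar f_c$ are feasible at all times, and*

$$\sum_{k\ge0}\big(|s(k)|^2+|v(k)|^2\big)\le C|x(0)|^2 .\tag{2}$$

Substituting $x=s+\hat e$ into the plant equation gives

$$\hat e^+=\lambda F(\hat e/\lambda)+p,\qquad p:=As+Bv-s^+,\qquad\hat e(0)=0.\tag{3}$$

By (2), both $s$ and $p$ are bounded by $C|x(0)|$ and tend to zero, whichever plans are accepted. It remains to show that $F$ tolerates such a perturbation.

**Lemma 3.1 (Approximate trajectories).** *Suppose that Assumptions 1–4 hold. For each $\varepsilon>0$ there are $T\ge1$ and $\delta>0$ such that $|z_T|\le\varepsilon$ whenever*

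$$z_j\in\mathcal R\quad\text{and}\quad|z_{j+1}-F(z_j)|\le\delta\qquad(0\le j<T).$$

**Theorem 3.1 (Fixed partition).** *Under Assumptions 1–4, Algorithm 1 makes the origin asymptotically stable for the plant, with region of attraction $\bar{\mathcal X}^N_{\mathcal C}$. The scale $\lambda$ is eventually constant, and $\lambda\equiv1$ if $x(0)$ is small enough.*

**Remark 1 (Constraints).** While $\lambda=1$, convexity and Assumption 2 give $x_c\in\mathbb X_c$ and $u_c\in\mathbb U_c$. We do not claim this once $\lambda>1$. If Assumption 2 holds with the larger disturbance set $\bigoplus_{d\ne c}A_{cd}\big(\mathbb X_d\oplus(-\alpha_d^x\mathbb X_d)\big)$, then induction on (A.3) below gives $\lambda\equiv1$ on every run, so the constraints always hold.

## 4. Stability for time-varying coalitions

Let $\sigma(k)$ be the partition in use at time $k$. It may be selected by BT's consensus procedure or by any other rule. Put $t_0=0$, and let $t_1<t_2<\cdots$ be the times at which $\sigma$ changes. At each of these times Algorithm 1 is initialized afresh, as in BT. The switch at $t_j$ is *strongly feasible* if $x(t_j)\in\bar{\mathcal X}^N_{\sigma(t_j)}$.

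**Theorem 4.1 (Asymptotic stability).** *Suppose that Assumptions 1–4 hold for each partition in use, that $x(0)\in\bar{\mathcal X}^N_{\sigma(0)}$, and that every switch is strongly feasible. Suppose also that one of the following holds, with constants independent of $x(0)$:*

*(i) $\sigma(k)$ is constant for $k\ge k_f$;*

*(ii) for some integer $m\ge0$ and some $\theta\in(0,1)$, every switch with $j>m$ satisfies*

$$|x(t_j)|\le\theta\,|x(t_{j-1})|.\tag{4}$$

*Then, under Algorithm 1, the origin is asymptotically stable with region of attraction $\bar{\mathcal X}^N_{\sigma(0)}$. If (ii) holds with $\theta=1$, the origin is locally stable.*

Case (i) is BT's Theorem 5.3 with the two repairs. The last assertion replaces their Theorem 5.2.

**Remark 2 (A finite dwell time suffices).** If the current partition is held, then $x(k)\to0$ by Theorem 3.1, and $x$ remains zero if it was zero at the last switch. Let $\mathcal D$ be a partition for which $\bar{\mathcal X}^N_{\mathcal D}$ is a neighbourhood of the origin. After finitely many steps, and at all later times, a switch to $\mathcal D$ is therefore strongly feasible and satisfies (4). The number of steps may depend on the trajectory.

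## 5. Illustrative examples

Both examples have scalar, fully actuated subsystems, so BT's controllability assumptions hold. In both, $N=2$, $H=3$, $\mathbb X_i=[-1,1]$ and $R_i=1$, and the same scalings are used for states and inputs.

### 5.1. A fixed partition: the need for the repairs

Consider two singleton coalitions,

$$x_1^+=u_1+0.01x_2,\qquad x_2^+=x_2+u_2,$$

with $\mathbb U_i=[-1,1]$, $Q_i=1$, $\alpha=0.98$ and $\beta=\xi=0.01$. Then $\hat{\mathbb W}_1=[-r,r]$, where $r=0.0002$. Take $\mathcal R_i=[-2r,2r]$ and $\kappa_2(z)=-z$. Assumptions 1 and 2 hold for any $\kappa_1$ with $|\kappa_1|\le r$ on $\mathcal R_1$. Let $\kappa_1(0)=0$, keep $\lambda\equiv1$, start from $x_1(0)=0$ and $0<x_2(0)\le0.9$, and put $w=0.01x_2(0)$.

The primary problems give $\bar x_1\equiv0$ and $x_2(k)=\bar x_2(k)=3^{-k}x_2(0)$. The new plan of coalition 1 at time $k$ is thus $3^{-k}(w,w/3,0,\dots)$. Its secondary problem has value $\bar e_1^2+(w_0^2+w_1^2)/2$ and first input $-w_0/2$, with all constraints inactive.

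The first plan is accepted. At times $1$ and $2$ the budgets are $w^2/4+w^2/18$ and $w^2/36$, and afterwards the budget is zero. Each budget equals the value of the stored plan, and the new plan costs strictly more. All later plans are therefore rejected. Consequently $x_1=\hat e_1$ from time $3$, and

$$x_1(3)=w/9,\qquad x_1(k+1)=\kappa_1(x_1(k))+3^{-k}w\quad(k\ge3).$$

**(a) The error can leave $\mathcal R$.** Take $\kappa_1=0$ on $\mathcal R_1$ and $x_2(0)=0.9$. Assumptions 1–4 hold, but $\hat e_1(3)=5r\notin\mathcal R_1$. The reason is that $\hat{\mathbb W}_1$ does not cover the error in an outdated plan. An arbitrary extension of the law does not help. With $\kappa_1(z)=2\max(z-2r,0)$, the quantity $x_1-4r$ at least doubles at every later step.

**(b) Continuity cannot be dropped.** Take $\kappa_1(z)=r$ for $z>r$ and $\kappa_1(z)=0$ otherwise. Assumption 3 holds, since $F$ is linear near the origin and $F^3=0$. For $x_2(0)=0.27$, we have $x_1(k)\in(r,1.5r]$ for all $k\ge3$. The error stays in $\mathcal R$, yet $x(k)\not\to0$.

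**(c) Assumption 3 cannot be dropped for local stability.** BT's Theorem 5.2 omits it. Take $\kappa_1(z)=2z$, clipped to $[-r,r]$. Then $x_1$ reaches $r$, however small $x_2(0)>0$ is.

### 5.2. Time-varying partitions: strong feasibility is not enough

With $g=0.9$, let

$$x_1^+=u_1+gx_2,\qquad x_2^+=x_2+u_2+gx_1,\qquad x_3^+=u_3,\qquad x_4^+=u_4 .$$

Take $\mathbb U_i=[-10,10]$, $Q_i=q=0.01$ and $(\alpha,\beta,\xi)=(0.5,0.05,0.45)$. Let $\sigma$ alternate at every step between $\{\{1\},\{2\},\{3\},\{4\}\}$ and $\{\{1,3\},\{2,4\}\}$. With $\mathcal R_c=\xi\mathbb X_c$ and $\kappa_c(z)=-A_{cc}z$, both partitions have $F(z)=(gz_2,gz_1,0,0)$ and satisfy Assumptions 1–4. Both have $\bar{\mathcal X}^N_{\mathcal C}=[-\frac12,\frac12]^4$.

After each initialization the new plan is accepted, because cancelling it with the input is feasible. Hence $x^+=\bar x^+ +\bar e^+$, where $\bar x^+=(0,x_2/(2+q),0,0)$ and $|\bar e_i^+|\le0.05$. Every switch is therefore strongly feasible.

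Near the origin no inequality constraint is active. The secondary problems reduce to minimizing

$$(e-gx_2)^2+qe^2\qquad\text{and}\qquad(e-gx_1)^2+\Big(q+\frac{1+q}{2+q}\Big)e^2$$

over $e=\bar e_1^+$ and $e=\bar e_2^+$, respectively. Thus the pair $(x_1,x_2)$ is multiplied at each step by

$$M=\begin{bmatrix}0&\dfrac{g}{1+q}\\[2mm]\dfrac{g(2+q)}{(1+q)(3+q)}&\dfrac1{2+q}\end{bmatrix}.$$

Since

$$\det(I-M)=\frac{1+q}{2+q}-\frac{g^2(2+q)}{(1+q)^2(3+q)}<0.51-0.53<0,$$

the matrix $M$ has a real eigenvalue greater than $1$. The origin is unstable, although all the hypotheses of BT's Theorem 5.2 hold.

## 6. Conclusions

Once the invariance-inducing law is continuous on a compact set and is rescaled when necessary, stability of the coalitional scheme follows from an energy bound and compactness. This covers strongly feasible switching that settles or that obeys a decrease condition. Strong feasibility alone does not suffice. Constraint satisfaction on every run is obtained here only with the larger disturbance set of Remark 1.

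## Appendix A. Proofs

### A.1. Proof of Proposition 3.1

Let $V(z;\mathbf w)$ be the value of a feasible instance of (1), with optimal solution $(z_j,v_j)$. Let $\mathbf w^+$ be the plan with its first entry deleted. Deleting the first stage of the solution and appending a zero stage gives

$$V(z_1;\mathbf w^+)\le V(z;\mathbf w)-\ell_c(z,v_0).\tag{A.1}$$

We also have

$$V(z;\mathbf w)\le C\big(|z|^2+|\mathbf w|^2\big).\tag{A.2}$$

Indeed, the least-norm solution of the equality constraints depends linearly on $(z,\mathbf w)$, on the subspace where those equations are solvable. For small data it also meets the inclusions, because the scaled sets are neighbourhoods of the origin. For all other feasible data, (A.2) holds because the cost is bounded on the constraint sets.

*Primary layer.* By (A.1), the problem stays feasible and its value falls by at least $\ell_c(\bar x_c,\bar u_c)$ at each step. By (A.2), every such value, and the sum of these stage costs, is at most $C|x(0)|^2$. Since $Q_c$ is positive definite, every predicted state sequence, and hence every new plan, has norm at most $C|x(0)|$.

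*Secondary layer.* The property "$\hat V_c(\bar e_c;\mathbf w_c)$ is finite and at most $b_c$" holds initially. Step 2 preserves it by construction, and Step 4 preserves it by (A.1). So the problem stays feasible and $b_c\ge0$.

Until a plan is first accepted, $\bar e_c$ and $\bar f_c$ are zero. At the first acceptance, if there is one, (A.2) gives $b_c=\hat V_c(0;\mathbf w_c')\le C|x(0)|^2$. From then on $b_c$ never increases, and each stage cost is subtracted from it. Hence $\sum_k\ell_c(\bar e_c,\bar f_c)\le C|x(0)|^2$.

Adding the bounds for the two layers over all coalitions, and using positive definiteness, gives (2). ∎

### A.2. Proof of Lemma 3.1

By local stability, there is $\rho>0$ such that trajectories of $F$ starting in $|z|<\rho$ remain in $|z|\le\varepsilon/2$. The sets $\{z\in\mathcal R:|F^k(z)|<\rho\}$, $k\ge1$, are relatively open and cover the compact set $\mathcal R$. Let $T$ be the largest index in a finite subcover. Then $|F^T|\le\varepsilon/2$ on $\mathcal R$.

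Suppose that no $\delta$ works for this $T$. Take violating sequences $(z_0,\dots,z_T)$ with $\delta\to0$, and pass to a convergent subsequence. By continuity, the limit is a trajectory of $F$ in $\mathcal R$ with $|z_T|\ge\varepsilon$, a contradiction. ∎

### A.3. Proof of Theorem 3.1

*Local stability.* Let $\varepsilon>0$ be so small that the closed $\varepsilon$-ball lies in $\mathcal R$, and take $T,\delta$ from Lemma 3.1. For small $x(0)$, we have $|s(k)|\le\varepsilon$ and $|p(k)|\le\delta$ for all $k$. Extend $\hat e$ and $p$ by zero to negative times. This respects (3), since stability implies $F(0)=0$.

If $|\hat e(j)|\le\varepsilon$ for all $j<k$, then $\lambda=1$ at those times. The lemma, applied to $\hat e(k-T),\dots,\hat e(k)$, then gives $|\hat e(k)|\le\varepsilon$. By induction, $\lambda\equiv1$ and $|x(k)|\le2\varepsilon$ for all $k$.

*The scale settles.* The first entry of a stored plan has the form $w_{c,0}=\sum_{d\ne c}A_{cd}y_{cd}$, where $y_{cd}\in\alpha_d^x\mathbb X_d$ is a predicted state or zero. Therefore

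$$\hat e_c^+=A_{cc}\hat e_c+\lambda B_c\kappa_c(\hat e_c/\lambda)+\sum_{d\ne c}A_{cd}(x_d-y_{cd}).\tag{A.3}$$

Choose $\lambda^*$ such that $\mathbb X_d\oplus(-\mathbb X_d)\subseteq\lambda^*\beta_d^x\mathbb X_d$ for all $d$. Suppose that $\lambda\ge\lambda^*$ after Step 3. Since $\hat e\in\lambda\mathcal R$ and $s_d\in\mathbb X_d$,

$$x_d-y_{cd}=\hat e_d+(s_d-y_{cd})\in\lambda(\xi_d^x+\beta_d^x)\mathbb X_d\subseteq\lambda(1-\alpha_d^x)\mathbb X_d .$$

Dividing (A.3) by $\lambda$ and using Assumption 2 gives $\hat e^+\in\lambda\mathcal R$. So no doubling occurs at any later time, and $\lambda$ is doubled only finitely often.

*Convergence.* Once $\lambda$ is constant, $z=\hat e/\lambda$ stays in $\mathcal R$ and satisfies $z^+-F(z)=p/\lambda\to0$. Lemma 3.1 gives $\limsup_k|z(k)|\le\varepsilon$ for every $\varepsilon>0$. Hence $x=s+\lambda z\to0$. ∎

### A.4. Proof of Theorem 4.1

In case (i) there are at most $k_f$ switches, so (ii) holds vacuously with $m=k_f$. It suffices to treat (ii), with $\theta\le1$.

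Let $\gamma(r)$ be the larger of $r$ and the supremum of $|x(k)|$ over all times and all fixed-partition runs whose admissible initial state has norm at most $r$. Then $\gamma$ is nondecreasing. Only finitely many partitions are in use, so Theorem 3.1 gives $\gamma(0)=0$ and $\gamma(r)\to0$ as $r\to0$. Each switch starts such a run, so

$$|x(k)|\le\gamma(|x(t_j)|)\qquad(t_j\le k\le t_{j+1}),\tag{A.4}$$

with no upper limit on $k$ if $t_j$ is the last initialization.

Apply (A.4) to the first $m$ switches and (4) to the rest. For small $x(0)$, this gives $|x(t_j)|\le\gamma^{m}(|x(0)|)$ for every $j$, where powers denote iterates. Thus $|x(k)|\le\gamma^{m+1}(|x(0)|)$ for all $k$, which proves local stability.

If there are finitely many switches, Theorem 3.1 applied from the last initialization gives $x(k)\to0$. If there are infinitely many and $\theta<1$, then (4) gives $x(t_j)\to0$, and (A.4) gives $x(k)\to0$. ∎
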